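\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gap}{\operatorname{gap}}

\title{Beating enumeration for sums of pointwise minima of convex functions:\\
exact global minimization in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A sum of $N$ pointwise minima of convex functions (SMC) can be minimized by solving one convex problem for each of the exponentially many ways to select a component in every term. We show that far fewer problems suffice, unless nearly optimal points have many nearly tied terms. Our bounds concern exact global minimizers, allow arbitrary Lipschitz convex components, and do not depend on the dimension.

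\smallskip\noindent\textbf{Every instance.} We give a randomized multi-start softmin method with a stopping criterion that is valid, with any prescribed confidence, on every instance. Its cost is governed by a positive-temperature version of the degeneracy factor of Van Dessel and Glineur.

\smallskip\noindent\textbf{Perturbed instances.} Fix the number of components per term and the scale parameters. If the components carry independent offsets of bounded density, the method takes $\exp(O(N^{2/3}))$ oracle calls on a bounded domain. With a strongly convex main function it takes \emph{polynomially many} calls. The same bounds hold for clipped regression with noisy responses, and so for ridge-penalized truncated least squares.

\smallskip\noindent\textbf{Optimality.} We prove lower bounds for all randomized algorithms that match both results, up to a constant factor in the exponent, already for clipped linear functions.
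\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
F^*=\min_{x\in\X}\Big\{F(x):=\bar h(x)+\frac1N\sum_{s=1}^N h^{(s)}(x)\Big\},
\qquad h^{(s)}:=\min_{l\in[n_s]}h^{(s)}_l,
\tag{SMC}\label{smc}
\end{equation}
in the form considered by Van Dessel and Glineur \cite{VG}. The set $\X\subseteq\R^d$, the \emph{main function} $\bar h$ and the \emph{components} $h^{(s)}_l$ are convex, and $2\le n_s\le\bar n$. Sums of clipped convex functions \cite{BAB,LJ} are the case where $n_s=2$ and $h_2^{(s)}$ is constant.

\paragraph*{Goals}
Each \emph{selection} $\sigma\in\prod_s[n_s]$ defines a convex problem
\begin{equation}
\nu(\sigma):=\min_{x\in\X}\Big\{F_\sigma(x):=\bar h(x)+\frac1N\sum_{s=1}^N h^{(s)}_{\sigma_s}(x)\Big\},
\tag{Oracle}\label{oracle}
\end{equation}
and $F^*=\min_\sigma\nu(\sigma)$. We want to find an optimal selection, and to know when we have found one, without visiting all $n=\prod_s n_s$ of them.

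\paragraph*{Data driven}
Instances built from data are noisy. We have two models in mind. In both, an adversary chooses everything except the noise, before the noise is drawn. The task is to solve the resulting instance exactly.
\begin{enumerate}
\item[(I)] \textbf{Noisy offsets.} A constant $\xi_{s,l}$ is added to $h^{(s)}_l$ for each $l\ge2$. The constants are independent and have densities at most $\phi$. For clipped functions, this means that the thresholds are random.
\item[(II)] \textbf{Noisy responses.} The terms are
\[
h^{(s)}(x)=\min\{\ell(y_s+\xi_s-\langle a_s,x\rangle),\lambda\},
\]
where $\ell$ is even and convex, $\ell(0)=0$, and $\ell(r)=\lambda>0$ for some $r>0$. The $\xi_s$ are independent and have unimodal densities at most $\phi$. The pairs $(a_s,y_s)$ need not follow any regression model, and any number of them may be outliers.
\end{enumerate}

\paragraph*{Difficulty}
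Problem \eqref{smc} is NP-hard \cite{BAB,LJ}. The authors of \cite{VG} exhibit instances in which every selection is active somewhere. They regard enumeration as optimal in the worst case and therefore turn to heuristics for large $N$. A companion paper \cite{VG2} likewise describes exponential cost as seemingly unavoidable once $d>2$. We will confirm the worst-case assessment in the oracle model, up to a constant in the exponent. We will also show that it fails under noise of any fixed size.

\paragraph*{Geometry \& Structure}
Let $\mathcal A^{(s)}(x)$ be the set of components that attain the minimum in term $s$. The \emph{degeneracy factor} $\prod_s|\mathcal A^{(s)}(x)|$ counts the selections active at $x$. In \cite{VG} it measures the cost of checking that $x$ is a \emph{local} minimizer. We use a softened count, the \emph{soft degeneracy} at inverse temperature $\kappa\ge0$:
\begin{equation}
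D(\kappa):=\sup_{x\in\X\cap\dom\bar h}\ \log\sum_\sigma\exp\big(-\kappa N(F_\sigma(x)-F^*)\big).
\label{D}
\end{equation}
As $\kappa$ grows, $e^{D(\kappa)}$ decreases from $n$, the cost of enumeration, to the largest degeneracy factor of a global minimizer. It counts only selections that are good at one common point, so it does not count distant valleys. Nevertheless, it turns out to bound the cost of \emph{global} minimization.

\paragraph*{Motivation}
The experiments of \cite{VG} combine softened component weights with multi-start, and often improve on alternating minimization (\texttt{AM}). The accompanying guarantee is that accumulation points are critical. This leaves the following question.
\begin{center}
\emph{Can softened weights and multi-start (i) provably find a global minimizer\\ much faster than enumeration, and (ii) detect when to stop?}
\end{center}
We answer both parts positively, for a method that samples components from the softened weights.

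\subsection{Related work}

The exact methods known to us for these problems have guarantees exponential in $N$ or in $d$. Liu and Jiang \cite{LJ} enumerate the cells of an arrangement. Lauer \cite{Lauer} solves truncated least squares in time $O(N^{d+1})$. Recent branch-and-bound methods for penalized trimmed regression are polynomial for fixed $d$, because only $O(N^d)$ trimming patterns can occur \cite{MGM,XFGK}. The perspective and big-$M$ formulations of \cite{BAB,VG} are more general, but come with no bound better than enumeration. We know of no earlier subexponential guarantee for exact minimization in unrestricted dimension, in either model above.

Other work seeks approximate solutions. Ding et al.\ \cite{Ding} extend \texttt{kmeans++} to a subclass of \eqref{smc}. Guessing the optimal labels of a random sample goes back to exhaustive sampling \cite{AKK}, and is used for mixed regression in \cite{GMPS}. We too guess labels, but from the current softmin weights, so that most guesses become nearly free. In spirit this resembles the satisfiability coding lemma \cite{PPZ}, by which isolated solutions are the easiest to hit.

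Softmin weights with a cooling schedule are the basis of deterministic annealing \cite{Rose}. Mean-field approximations of free energies, and related subexponential algorithms, appear in \cite{Eldan,JKR}. Our analysis borrows control variates \cite{JZ}, linearly growing weights \cite{LSB}, and the self-bounding argument behind small-loss bounds \cite{SST}.

Lemma~\ref{lem:ties} belongs to the family of isolation lemmas \cite{MVV,BV,RT}. These control the gap between the best solution and the next few under a random linear objective. We need a bound for many simultaneous ties, and for noise that may enter nonlinearly. Our lower bounds use the classical device of a hidden well \cite{NY}, which here must be placed inside a convex function.

\subsection{Contributions}

Let $L$ be the Lipschitz constant of the components. Let $R$ be the radius of the domain, or let $\mu$ be the modulus of strong convexity of the main function.
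\begin{itemize}
\item First, we bound from below the probability that one polynomial-length run of our method returns an optimal selection (Theorem~\ref{thm:hit}).
\item Second, we derive a stopping criterion that is valid on every instance, and bound the total cost in terms of $D$ (Theorem~\ref{thm:main}). The algorithm needs no knowledge of $D$ or of the noise.
\item Third, we show that noise forces $D(\kappa)$ to decay like $N/\kappa$, for all $\kappa$ at once (Proposition~\ref{prop:D}). This gives the subexponential and polynomial bounds (Theorem~\ref{thm:smooth}).
\item Finally, we prove matching lower bounds (Theorem~\ref{thm:lower}).
\end{itemize}
For clipped functions in model (I), the oracle complexity of exact minimization is therefore as follows. The table omits a factor $O(N^3)$ and assumes that $N$, $\phi LRN$ and $K$ exceed an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.4}
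\begin{tabular}{l|l}
setting & number of oracle calls\\ \hline
no noise & $\exp(\Theta(N))$\\
noise, bounded domain & $\exp\big(\Theta(\min\{N,(\phi LRN)^{2/3}\})\big)$\\
noise, strongly convex main function & $(1+N/K)^{\Theta(K)}$, where $K=\phi L^2/\mu$
\end{tabular}
\end{center}

\subsection{Preliminaries}

Norms are Euclidean, logarithms are natural, and $u_+=\max\{u,0\}$. The letter $C$ denotes absolute constants. Let $f$ equal $\bar h$ on $\X$ and $+\infty$ elsewhere. The following assumptions hold throughout.

\begin{assumption}\label{A1}
The function $f$ is closed, proper and convex. The components are convex and $L$-Lipschitz on $\R^d$, with $L>0$ known. One of the following holds, with known parameters.
\begin{itemize}
\item[(B)] $\dom f$ lies in the ball of radius $R>0$ around $x_0$. We then set $\mu=0$.
\item[(S)] $f$ is $\mu$-strongly convex with $\mu>0$. We then choose $x_0$ arbitrarily.
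\end{itemize}
\end{assumption}
In both cases $F$ has compact sublevel sets in $\X$, and each problem \eqref{oracle} has a minimizer $x_\sigma$.

\begin{assumption}\label{A2}
An \emph{oracle call} returns either the value and a subgradient of one component at one point, or a minimizer and the minimum of $f+\psi$ for a closed convex function $\psi$. As in \cite{VG}, answers are exact and deterministic.
\end{assumption}
Our algorithm uses calls of the second kind only to solve \eqref{oracle} and to minimize $f$ plus a nonnegative multiple of a squared distance. Our lower bounds allow every closed proper convex $\psi$ whose domain meets $\X$.

\section{The softmin representation of (SMC)}

For $\kappa>0$ and $x\in\dom f$, define the softmin weights and the smoothed objective by
\begin{equation}
q^{(s)}_l(x;\kappa):=\frac{e^{-\kappa h^{(s)}_l(x)}}{\sum_{l'}e^{-\kappa h^{(s)}_{l'}(x)}},
\qquad
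\tilde F_\kappa(x):=f(x)-\frac1{\kappa N}\sum_{s=1}^N\log\sum_{l=1}^{n_s}e^{-\kappa h^{(s)}_l(x)}.
\end{equation}
Taking logarithms shows that, for every selection $\sigma$,
\begin{equation}
\sum_{s=1}^N\log\frac1{q^{(s)}_{\sigma_s}(x;\kappa)}=\kappa N\big(F_\sigma(x)-\tilde F_\kappa(x)\big).
\label{logloss}
\end{equation}
The sum over $\sigma$ in \eqref{D} factorizes over the terms. Hence
\begin{align}
D(\kappa)&=\sup_{x\in\dom f}\ \kappa N\big(F^*-\tilde F_\kappa(x)\big)\label{D2}\\
&=\sup_{x\in\dom f}\ \Big\{\sum_{s=1}^N\log\sum_{l=1}^{n_s}e^{-\kappa(h^{(s)}_l(x)-h^{(s)}(x))}-\kappa N\big(F(x)-F^*\big)\Big\}.\label{D3}
\end{align}

\begin{proposition}[From enumeration to degeneracy]\label{prop:basic}
The function $D$ is nonnegative and nonincreasing, and $D(0)=\log n$. As $\kappa\to\infty$, $e^{D(\kappa)}$ tends to the largest degeneracy factor of a global minimizer.
\end{proposition}
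\begin{proof}
The value at $0$ is immediate, and monotonicity follows from $F_\sigma\ge F^*$. At a global minimizer, each active selection contributes $1$ to the sum in \eqref{D}. So $e^{D(\kappa)}$ is at least the degeneracy factor of that point, which is at least $1$.

For the converse, let $x_\kappa$ attain \eqref{D3} within $1/\kappa$. Then $\kappa N(F(x_\kappa)-F^*)\le\log n+1/\kappa$, so a subsequence converges to a global minimizer $x^*$. Along it, the contribution to \eqref{D3} of each component inactive at $x^*$ tends to zero. Thus $\lim D(\kappa)\le\sum_s\log|\mathcal A^{(s)}(x^*)|$.
\end{proof}

\section{The sampled softmin method}

\subsection{Rationale}

Drawing the initial weights uniformly gives little diversity when $N$ is large, because their effects average out.

\begin{example}[Multi-start \texttt{AM} can need exponentially many starts]
Let $\X=[0,\infty)$, $\bar h(x)=3x/4+x^2/200$ and $h^{(s)}(x)=\min\{-x,\xi_s\}$, with $\xi_s$ uniform on $[-2,-1]$. Draw the initial weights independently and uniformly. By Hoeffding's inequality, the average weight of the components $-x$ is at most $3/4$, except with probability $e^{-N/8}$. In that case \texttt{AM} moves to $x=0$ and stays there. Yet $F(0)\ge-2$ and $F(25)=-25/8$. This family has fixed $\phi$, $L$ and $\mu$, so Theorem~\ref{thm:smooth} will solve it with polynomially many calls.
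\end{example}

We inject randomness throughout the run instead. Now and then, we sample a component of a random term from its softmin weights and use it to correct the descent direction. If all these samples agree with an optimal selection $\sigma^*$, the run is a stochastic subgradient method for the \emph{convex} function $F_{\sigma^*}$.

The quantity \eqref{logloss} then plays two roles. It measures how unlikely such agreement is, and it bounds the variance of the steps. Progress on $F_{\sigma^*}$ in turn bounds \eqref{logloss}. Our proof closes this loop.

\subsection{$x$-updates and weight updates}

A run has $T=N^2$ steps. A \emph{schedule} consists of numbers $A_0\ge0$ and $\kappa_1,\dots,\kappa_T>0$ such that
\begin{equation}
A_t\ge4L^2\kappa_t^2\quad\text{for all }t\in[T],
\qquad\text{where}\quad w_t:=\frac{\kappa_t}{N},\quad A_t:=A_{t-1}+\mu w_t.
\label{adm}
\end{equation}
We use two schedules.
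\begin{itemize}
\item In case (B), $\kappa_t=\kappa$ is constant and $A_0=4L^2\kappa^2$.
\item In case (S), $A_0=0$ and $\kappa_t=\bar\kappa\,t/T$, where $\bar\kappa:=\mu N/(8L^2)$. Condition \eqref{adm} holds because $A_t\ge\mu t\kappa_t/(2N)=4L^2\kappa_t^2$.
\end{itemize}

\begin{algorithm}[h]
\caption{One run of the sampled softmin method}\label{alg:run}
\begin{algorithmic}
\State $z_1\gets x_0$
\For{$t=1,\dots,T$}
\State $x_t\gets\arg\min_x\ w_tf(x)+\frac{A_{t-1}}2\|x-z_t\|^2$
\State for all $s,l$: $q^{(s)}_l\gets q^{(s)}_l(x_t;\kappa_t)$, and query $g^{(s)}_l\in\partial h^{(s)}_l(x_t)$
\State for all $s$: $\bar g^{(s)}\gets\sum_lq^{(s)}_lg^{(s)}_l$
\State $v_t\gets\frac1N\sum_s\bar g^{(s)}$
\State \textbf{with probability} $1/N$:
\State \qquad draw $s$ uniformly from $[N]$ and $l\sim q^{(s)}$; set $v_t\gets v_t+N(g^{(s)}_l-\bar g^{(s)})$
\State $z_{t+1}\gets x_t-(w_t/A_t)\,v_t$
\EndFor
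\State draw $\tau$ uniformly from $[T]$, then $\hat\sigma_s\sim q^{(s)}(x_\tau;\kappa_\tau)$ independently for all $s$
\State \Return $\hat\sigma$
\end{algorithmic}
\end{algorithm}

A run uses $O(\bar nN^3)$ oracle calls. Given a reference value $U$, its \emph{score} is
\begin{equation}
S(U):=\sum_{t=1}^Tw_t\big(U-\tilde F_{\kappa_t}(x_t)\big)_+.
\end{equation}
The score can be computed from the answers to these calls. By \eqref{D2} and $D\ge0$, every run satisfies
\begin{equation}
S(F^*)\le\frac1T\sum_{t=1}^TD(\kappa_t).
\label{scoreD}
\end{equation}

\subsection{Probability of hitting a selection}

\begin{theorem}[Hitting bound]\label{thm:hit}
Fix a schedule, a selection $\sigma$, and numbers $U\ge\nu(\sigma)$ and $b\ge0$. Then Algorithm~\ref{alg:run} satisfies
\[
\PP\big(\hat\sigma=\sigma\ \text{ or }\ S(U)>b\big)\ \ge\ \exp\big(-4b-2A_0\|x_0-x_\sigma\|^2-1\big).
\]
\end{theorem}

\begin{proof}
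Let $\chi_t$ be the indicator of the event
\[
\sum_{k=1}^tw_k\big(U-\tilde F_{\kappa_k}(x_k)\big)_+\le b.
\]
The sequence $(\chi_t)$ is nonincreasing, and $\chi_t$ is determined before the draws of step $t$. By \eqref{logloss},
\begin{equation}
I_t:=\sum_{s=1}^N\log\frac1{q^{(s)}_{\sigma_s}(x_t;\kappa_t)}
=T\,w_t\big(F_\sigma(x_t)-\tilde F_{\kappa_t}(x_t)\big)\ \ge0.
\label{It}
\end{equation}

\emph{(i) A guided run.} Define a second law $\tilde\PP$ on the finitely many possible sequences of draws. If $\chi_t=1$ and term $s$ is drawn at step $t$, force $l=\sigma_s$. If $\chi_T=1$, force $\hat\sigma=\sigma$. Leave all other draws unchanged. Under $\tilde\PP$, the event $\mathcal E$ in the statement has probability one. Set
\[
H:=\tilde\E\Big[\frac1T\sum_{t=1}^T\chi_tI_t\Big]<\infty.
\]
For an outcome $\omega$ with $\tilde\PP(\omega)>0$, the quantity $\log(\tilde\PP(\omega)/\PP(\omega))$ is the sum of $\log(1/q)$ over the forced draws, where $q$ is the original probability of the forced value.

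A given term is drawn at a given step with probability $1/N^2=1/T$. The forced draws inside the loop therefore contribute $H$ in expectation. The final draws contribute $\tilde\E[\chi_TI_\tau]\le H$, since $\tau$ is uniform and independent of the loop. Jensen's inequality gives
\begin{equation}
\PP(\mathcal E)\ \ge\ \tilde\E\big[\PP(\omega)/\tilde\PP(\omega)\big]\ \ge\ e^{-2H}.
\label{jensen}
\end{equation}

\emph{(ii) Moments of a guided step.} Let $\tilde\E_t$ denote expectation given the draws before step $t$, and suppose that $\chi_t=1$. Then
\begin{equation}
\tilde\E_t[v_t]=\frac1N\sum_s\bar g^{(s)}+\frac1{N^2}\sum_sN\big(g^{(s)}_{\sigma_s}-\bar g^{(s)}\big)=\frac1N\sum_sg^{(s)}_{\sigma_s}.
\label{mean}
\end{equation}
By Cauchy--Schwarz, $(1-e^{-u})^2=(\int_0^ue^{-v}dv)^2\le u/2$ for $u\ge0$. All subgradients have norm at most $L$, so
\[
\|g^{(s)}_{\sigma_s}-\bar g^{(s)}\|^2\le4L^2\big(1-q^{(s)}_{\sigma_s}\big)^2\le2L^2\log\big(1/q^{(s)}_{\sigma_s}\big).
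\]
It follows that
\[
\tilde\E_t\|v_t\|^2\le2L^2+2\sum_s\|g^{(s)}_{\sigma_s}-\bar g^{(s)}\|^2\le2L^2+4L^2I_t.
\]
By \eqref{adm}, $w_t^2/(2A_t)\le1/(8L^2T)$. Hence
\begin{equation}
\frac{w_t^2}{2A_t}\,\tilde\E_t\|v_t\|^2\le\frac1{4T}+\frac{I_t}{2T}.
\label{var}
\end{equation}

\emph{(iii) Progress on $F_\sigma$.} Let $P_t:=\frac{A_t}2\|z_{t+1}-x_\sigma\|^2$ for $0\le t\le T$. The function minimized by $x_t$ is $A_t$-strongly convex. Comparing its values at $x_t$ and $x_\sigma$ gives
\[
w_t\big(f(x_t)-f(x_\sigma)\big)\le P_{t-1}-\frac{A_t}2\|x_t-x_\sigma\|^2.
\]
The definition of $z_{t+1}$ gives
\[
w_t\langle v_t,x_t-x_\sigma\rangle=\frac{A_t}2\|x_t-x_\sigma\|^2-P_t+\frac{w_t^2}{2A_t}\|v_t\|^2.
\]
Add these relations, and use \eqref{mean}, \eqref{var} and convexity of the components. When $\chi_t=1$, we obtain
\[
w_t\big(F_\sigma(x_t)-\nu(\sigma)\big)\le P_{t-1}-\tilde\E_tP_t+\frac1{4T}+\frac{I_t}{2T}.
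\]
The steps with $\chi_t=1$ form an initial segment, so $\sum_t\chi_t(P_{t-1}-P_t)\le P_0$. Therefore
\begin{equation}
\tilde\E\sum_t\chi_tw_t\big(F_\sigma(x_t)-\nu(\sigma)\big)\le P_0+\frac14+\frac H2.
\label{regret}
\end{equation}

\emph{(iv) Conclusion.} Since $\nu(\sigma)\le U$, the definition of $\chi_t$ gives
\[
\sum_t\chi_tw_t\big(\nu(\sigma)-\tilde F_{\kappa_t}(x_t)\big)\le b.
\]
Add its expectation to \eqref{regret}. By \eqref{It}, this yields $H\le P_0+\frac14+\frac H2+b$. Thus $2H\le4P_0+1+4b$, and \eqref{jensen} completes the proof.
\end{proof}

\subsection{Stopping criterion and total cost}

Let $U$ be the best value found so far. By Theorem~\ref{thm:hit}, sufficiently many runs will either find an optimal selection or produce a large score. If no large score appears, we can stop.

\begin{algorithm}[h]
\caption{Multi-start with failure probability $p\in(0,1)$}\label{alg:multi}
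\begin{algorithmic}
\State solve \eqref{oracle} for an arbitrary selection
\For{$b=1,2,\dots$}
\State $U\gets$ the smallest value $\nu(\sigma)$ found so far
\State take the schedule for (B) with $\kappa=\sqrt b/(LR)$, or the schedule for (S)
\State make $J_b:=\lceil e^{12b+1}(b+\log(1/p))\rceil$ independent runs of Algorithm~\ref{alg:run}
\State solve \eqref{oracle} for each selection returned
\If{$S(U)\le b$ in all these runs}
\State \Return $x_\sigma$ for the best selection $\sigma$ found so far
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global minimization on every instance]\label{thm:main}
Define
\[
\Lambda:=\inf_{\kappa>0}\max\big\{D(\kappa),(\kappa LR)^2\big\}\ \text{ in case (B)},
\qquad
\Lambda:=\int_0^1D(u\bar\kappa)\,du\ \text{ in case (S)}.
\]
On every instance, with probability at least $1-p$ over its own draws, Algorithm~\ref{alg:multi} returns an exact global minimizer of \eqref{smc} after at most
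\[
C\,\bar nN^3\,e^{13\Lambda}\log(e/p)
\]
oracle calls.
\end{theorem}

\begin{proof}
Fix an optimal selection $\sigma^*$. In round $b$, both schedules satisfy $2A_0\|x_0-x_{\sigma^*}\|^2\le8b$. The bound of Theorem~\ref{thm:hit} is thus at least $e^{-12b-1}$. Moreover,
\begin{equation}
(1-e^{-12b-1})^{J_b}\le pe^{-b}.
\label{miss}
\end{equation}

\emph{Correctness.} Condition on the rounds before $b$. Then $U\ge\nu(\sigma^*)$ is fixed. If the algorithm returns a nonoptimal point in round $b$, no run of that round returned $\sigma^*$, and none had $S(U)>b$. By \eqref{miss}, this has probability at most $pe^{-b}$. The sum over all rounds is $p/(e-1)$.

\emph{Termination.} Let $b^*=\lfloor\Lambda\rfloor+1$. We claim that $\frac1T\sum_tD(\kappa_t)\le b^*$ in round $b^*$. In case (B), some $\kappa\le\sqrt{b^*}/(LR)$ has $D(\kappa)\le b^*$, and $D$ is nonincreasing. In case (S), the average is a lower Riemann sum for $\Lambda$. This proves the claim.

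By \eqref{scoreD}, every run of round $b^*$ has $S(F^*)\le b^*$. Apply Theorem~\ref{thm:hit} with reference value $F^*$. Each of these runs then returns $\sigma^*$ with probability at least $e^{-12b^*-1}$. The probability that round $b^*$ takes place and misses $\sigma^*$ is therefore at most $p/e$. Otherwise, either the algorithm has stopped by the end of round $b^*$, or it starts round $b^*+1$ with $U=F^*$. The values $\kappa_t$ do not decrease between rounds, so all scores are again at most $b^*$, and it stops.

The total failure probability is at most $p/(e-1)+p/e<p$. The number of runs is at most $\sum_{b\le\Lambda+2}J_b\le Ce^{13\Lambda}\log(e/p)$.
\end{proof}

\section{Perturbed instances}

It remains to bound $D$. At a fixed point, noise clearly leaves few terms nearly tied. But the point in \eqref{D} may depend on the noise, and a union bound over points would bring in the dimension. We avoid this by comparing the optimal values of two realizations of the noise.

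\subsection{Transversal noise}

Let $\gap^{(s)}(x)\ge0$ be the difference between the two smallest component values of term $s$, counted with multiplicity.

Let $\xi=(\xi_1,\dots,\xi_M)$ have independent real coordinates with densities, each coordinate being attached to one term. The components of a term depend only on the coordinates attached to it. They are continuous in $\xi$, uniformly in $x$. The function $f$ does not depend on $\xi$, and Assumption~\ref{A1} holds for every $\xi$ with the same parameters.

\begin{definition}[Transversality]\label{def:trans}
A \emph{chart} of term $s$ is a tuple $(i,J,c,\varphi)$. Here $\xi_i$ is attached to $s$, $J$ is an interval, $c\ne0$, and $\varphi$ bounds the density of $\xi_i$ on $J$.

The noise is \emph{$\Phi$-transversal} if there is a countable family of charts with $\sum\varphi/|c|\le\Phi$ and the following property. For all $s$, $x$ and $\xi$, some chart of term $s$ in the family has $\xi_i\in J$ and
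\begin{equation}
h^{(s)}(x;\xi+\delta e_i)\le h^{(s)}(x;\xi)+\gap^{(s)}(x;\xi)+\min\{0,c\delta\}
\quad\text{whenever }\xi_i+\delta\in J.
\label{chart}
\end{equation}
\end{definition}

At a tie, this says that moving one noise coordinate in one direction lowers the term at a definite rate. Moving it in the other direction does not raise the term.

\begin{proposition}\label{prop:models}
Model (I) is $\Phi$-transversal with $\Phi=\phi\sum_s(n_s-1)$. Model (II), with $\ell$ Lipschitz, is $\Phi$-transversal with $\Phi=4N(1+\phi r)/\lambda$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{The cost of simultaneous ties}

For $m\in[N]$, define
\[
\Delta_m:=\inf\Big\{N\big(F(x)-F^*\big)+\sum_{s\in I}\gap^{(s)}(x)\ :\ x\in\dom f,\ I\subseteq[N],\ |I|=m\Big\}.
\]
This is small when $m$ terms are nearly tied at a nearly optimal point.

\begin{lemma}[Isolation for many ties]\label{lem:ties}
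Under $\Phi$-transversal noise, for all $m\in[N]$ and $\Delta>0$,
\[
\PP(\Delta_m<\Delta)\le\frac{(4\Phi\Delta)^m}{(m!)^2}.
\]
\end{lemma}

\begin{proof}
The function $V(\xi):=NF^*(\xi)$ is continuous. Let $\mathcal J$ be a set of $m$ charts $(i_j,J_j,c_j,\varphi_j)$ of distinct terms. Let $\mathcal E_{\mathcal J}$ consist of the $\xi$ that have $\xi_{i_j}\in J_j$ for all $j$ and satisfy
\begin{equation}
V\Big(\xi+\sum_j\delta_je_{i_j}\Big)\le V(\xi)+\Delta+\sum_j\min\{0,c_j\delta_j\}
\label{exchange}
\end{equation}
whenever $\xi_{i_j}+\delta_j\in J_j$ for all $j$. This set is measurable because $V$ is continuous.

Suppose that $\Delta_m<\Delta$ at $\xi$, with witnesses $x$ and $I$. For each $s\in I$, choose a chart satisfying \eqref{chart}. Bound the left side of \eqref{exchange} by $N$ times the shifted objective at $x$, and apply \eqref{chart} to the terms in $I$. This shows that $\xi\in\mathcal E_{\mathcal J}$ for the chosen charts.

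Now fix $\mathcal J$ and all coordinates other than $i_1,\dots,i_m$. Take two points of this section of $\mathcal E_{\mathcal J}$, with difference $\delta$. Apply \eqref{exchange} from each to the other, and add. The values of $V$ cancel, leaving
\[
\sum_j|c_j\delta_j|\le2\Delta.
\]
The section therefore lies in a weighted $\ell_1$ ball of volume $(4\Delta)^m/(m!\prod_j|c_j|)$. By independence and Fubini's theorem,
\[
\PP(\mathcal E_{\mathcal J})\le\frac{(4\Delta)^m}{m!}\prod_j\frac{\varphi_j}{|c_j|}.
\]
The sum of these products over all $\mathcal J$ is at most $\Phi^m/m!$.
\end{proof}

\begin{proposition}[Soft degeneracy under noise]\label{prop:D}
Let $p\in(0,1)$ and $m_0=\lceil\log(1/p)\rceil$. Under $\Phi$-transversal noise, with probability at least $1-p$,
\[
D(\kappa)\le m_0\log\bar n+\frac{567\,\Phi\log^2\bar n}{\kappa}\qquad\text{for all }\kappa>0.
\]
\end{proposition}

\begin{proof}
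Since $m!\ge(m/e)^m$ and $4e^3<81$, Lemma~\ref{lem:ties} gives $\PP(\Delta_m<m^2/(81\Phi))\le e^{-m}$. So, with probability at least $1-p$, we have $\Delta_m\ge m^2/(81\Phi)$ for all $m_0<m\le N$. Assume this event.

Fix $\kappa>0$ and $x\in\dom f$. Put $\theta=81\Phi/\kappa$ and $G=\kappa N(F(x)-F^*)$. Sort the gaps at $x$ as $\gamma_1\le\dots\le\gamma_N$. For $m>m_0$,
\[
G+m\kappa\gamma_m\ge\kappa\Delta_m\ge m^2/\theta.
\]
If also $m\ge\sqrt{2\theta G}$, it follows that $\kappa\gamma_m\ge m/(2\theta)$.

A term with gap $\gamma$ contributes at most $\zeta(\kappa\gamma)$ to the sum in \eqref{D3}, where $\zeta(u):=\min\{\log\bar n,\bar ne^{-u}\}$. This function is nonincreasing, and its integral over $[0,\infty)$ is at most $\log^2\bar n+1$. The expression in braces in \eqref{D3} is therefore at most
\[
\big(m_0+\sqrt{2\theta G}\big)\log\bar n+2\theta(\log^2\bar n+1)-G.
\]
We have $\sqrt{2\theta G}\log\bar n\le G+\frac\theta2\log^2\bar n$ and $2\le\frac92\log^2\bar n$. The expression is thus at most $m_0\log\bar n+7\theta\log^2\bar n$.
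\end{proof}

\subsection{Complexity}

\begin{theorem}[Exact minimization under noise]\label{thm:smooth}
Assume $\Phi$-transversal noise. With probability at least $1-2p$ over the noise and its own draws, Algorithm~\ref{alg:multi} returns an exact global minimizer after at most $\bar nN^3(e/p)^{C\log\bar n}\,e^{C\Xi}$ oracle calls, where
\[
\Xi=\begin{cases}
(\Phi LR\log^2\bar n)^{2/3}&\text{in case (B)},\\[2pt]
K\log^2\bar n\,\log(1+N/K),\quad K:=\Phi L^2/(\mu N),&\text{in case (S)}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\alpha=567\,\Phi\log^2\bar n$, and assume the conclusion of Proposition~\ref{prop:D}. In case (B), the choice $\kappa=(\alpha/(LR)^2)^{1/3}$ gives
\[
\Lambda\le m_0\log\bar n+(\alpha LR)^{2/3}.
\]
In case (S), put $\beta=\alpha/\bar\kappa=4536K\log^2\bar n$ and $\eta=N\log\bar n$. Proposition~\ref{prop:basic} gives $D\le\eta$. Hence
\[
\Lambda-m_0\log\bar n\le\int_0^1\min\Big\{\eta,\frac\beta u\Big\}du
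\le\int_0^1\frac{2\eta\beta}{\eta u+\beta}\,du
=2\beta\log\Big(1+\frac\eta\beta\Big)\le2\beta\log\Big(1+\frac NK\Big).
\]
In both cases, apply Theorem~\ref{thm:main} and use $m_0\le\log(e/p)$.
\end{proof}

In models (I) and (II) with fixed parameters, $\Phi=O(N)$. The first exponent is then $O(N^{2/3})$. The quantity $K$ is bounded, so the second bound is polynomial in $N$.

\begin{corollary}[Truncated least squares in any dimension]\label{cor:tls}
Let $a_s\in\R^d$ with $\|a_s\|\le1$, and let $y_s\in\R$ be arbitrary. Let the $\xi_s$ be independent Gaussian variables with standard deviation at least $0.4\,r$. For $N\ge2$, an exact global minimizer of
\[
\frac\mu2\|x\|^2+\frac1N\sum_{s=1}^N\min\big\{(y_s+\xi_s-\langle a_s,x\rangle)^2,\ r^2\big\}
\]
can be found, with probability at least $0.99$, in $N^{C(1+1/\mu)}$ oracle calls. Each call either takes $O(d)$ arithmetic operations or is a convex quadratic program.
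\end{corollary}

\begin{proof}
As in \cite{BAB}, replace $u^2$ by $2r|u|-r^2$ for $|u|>r$. This leaves the objective unchanged and makes the components $2r$-Lipschitz. Problem \eqref{oracle} becomes a ridge-penalized Huber regression, which is a convex quadratic program. We are in model (II) with $\lambda=r^2$ and $\phi r\le2.5/\sqrt{2\pi}<1$. Hence we may take $\Phi=8N/r^2$, which gives $K=32/\mu$. Finally, $K\log(1+N/K)\le(1+K)\log(1+N)$.
\end{proof}

Compared with the $N^{O(d)}$ bounds cited above, the inverse regularization parameter has replaced the dimension in the exponent.

\section{Lower bounds}

We use clipped linear terms whose average concavity cancels a quadratic main function. The objective is then almost flat, and a small well can be hidden without making the main function nonconvex. The algorithm is given $\X$ and all components for free. Only $\bar h$ is accessed through the oracle.

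\begin{lemma}[Hidden well]\label{lem:well}
Let $1\le d\le N$ and $0<w\le1/(\phi L)$. Put $k=\lfloor N/d\rfloor$, $m=\phi Lwk$ and $m_*=(130\pi e)^2$. There is a random instance on $\X=[0,w]^d$ with the following properties.
\begin{itemize}
\item[(i)] Its terms are $L$-Lipschitz linear functions, clipped at independent thresholds that are uniform on $[-1/\phi,0]$.
\item[(ii)] Its main function is independent of the thresholds and is $\phi L^2/(4d)$-strongly convex.
\item[(iii)] If an algorithm makes at most $Q$ calls and returns a global minimizer with probability at least $1/2$, then $Q+1\ge\frac38(m/m_*)^{d/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Assign $k$ terms to each coordinate $i$, and let them be $\min\{-Lx_i,\xi_s\}$. Let the remaining terms be $\min\{0,\xi_s\}$. Write $y=x/w\in[0,1]^d$. Draw $c$ uniformly from $[0,1]^d$, define $\rho>0$ by $\rho^2=65d/\sqrt m$, and set
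\[
\bar h_c(x):=\frac{Lwm}N\Big(\frac12\|y\|^2-\frac14\big(\rho-\|y-c\|\big)_+^2\Big),
\qquad
\bar h_\circ(x):=\frac{Lwm}{2N}\|y\|^2.
\]
The function $t\mapsto t^2-(\rho-t)_+^2$ is convex and nondecreasing on $[0,\infty)$. The expression in parentheses is therefore $\frac14\|y\|^2$ plus a convex function. So $\bar h_c$ is strongly convex in $x$, with modulus
\[
\frac{Lm}{2Nw}=\frac{\phi L^2k}{2N}\ge\frac{\phi L^2}{4d}.
\]
This proves (i) and (ii).

\emph{The minimizers lie in the well.} Put $u_s=-\xi_s/(Lw)$. Then $\min\{-Lx_i,\xi_s\}=\xi_s-Lw(y_i-u_s)_+$. Let $Z_i(v)$ count the terms of coordinate $i$ that have $u_s\le v$. Up to an additive constant,
\[
\frac N{Lwm}F(x)=\sum_{i=1}^dW_i(y_i)-\frac14\big(\rho-\|y-c\|\big)_+^2,
\qquad
W_i(t):=\int_0^t\Big(v-\frac{Z_i(v)}m\Big)dv.
\]
For $v\in[0,1]$, the variable $Z_i(v)$ is binomial with mean $mv$ and variance at most $m$. Thus $\E\max_{[0,1]}|W_i|\le1/\sqrt m$. By Markov's inequality, with probability at least $7/8$,
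\[
\sum_{i=1}^d\max_{[0,1]}|W_i|\le8d/\sqrt m.
\]
The well has depth $\rho^2/4>16d/\sqrt m$. On this event, every point with $\|y-c\|>\rho$ is therefore worse than $y=c$.

\emph{The well is hard to find.} Fix the thresholds and the random choices of the algorithm. Run it against $\bar h_\circ$ for at most $Q$ calls. The answers and the output give at most $Q+1$ points, which do not depend on $c$.

Suppose that all these points are farther than $\rho$ from $c$, in the $y$ coordinates. Then $\bar h_c=\bar h_\circ$ near each answer. The answer to a query $\psi$ is thus a local minimizer of $\bar h_c+\psi$ on $\X$, with the same value. By strong convexity, it is the unique global minimizer. By induction, the run against $\bar h_c$ is identical, and it does not output a point of the well.

A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}=(m_*/m)^{d/4}$. The success probability is therefore at most $\frac18+(Q+1)(m_*/m)^{d/4}$, which proves (iii).
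\end{proof}

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Fix $N$, $\phi$, $L$, and either $R$ or $\mu$. Consider clipped linear terms in model (I), in unrestricted dimension. Suppose that a randomized algorithm makes at most $Q$ calls and, for every choice of the adversary, returns a global minimizer with probability at least $1/2$.
\begin{itemize}
\item In case (B), if $\Xi_0:=\min\{N,(\phi LRN)^{2/3}\}\ge C_0$, then $Q+1\ge\frac38e^{c_0\Xi_0}$.
\item In case (S), if $K=\phi L^2/\mu$ and $\min\{K,N\}\ge C_0$, then $Q+1\ge\frac38(1+N/K)^{c_0K}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(4e^4m_*)$, $C_0=1/\varepsilon$ and $c_0=\varepsilon/8$. We apply Lemma~\ref{lem:well}, averaging the success probability over the centre of the well. Note that $k\ge N/(2d)$.

In case (B), take $d=\lfloor\varepsilon\Xi_0\rfloor$ and $w=\min\{R/\sqrt d,1/(\phi L)\}$. Then $\X$ lies in the ball of radius $R$ around the origin, and
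\[
m\ge\min\Big\{\frac{\phi LRN}{2d^{3/2}},\frac N{2d}\Big\}\ge\frac1{2\varepsilon}\ge e^4m_*.
\]
Hence $Q+1\ge\frac38e^d$, and $d\ge\varepsilon\Xi_0/2$.

In case (S), take $d=\lfloor\varepsilon\min\{K,N\}\rfloor$ and $w=1/(\phi L)$. The main function is $\mu$-strongly convex because $4d\le K$. Also
\[
m=k\ge\frac{\max\{1,N/K\}}{2\varepsilon}\ge e^4m_*\Big(1+\frac NK\Big).
\]
Hence $Q+1\ge\frac38e^d(1+N/K)^{d/4}$. If $K\le N$, use $d\ge\varepsilon K/2$. If $K>N$, use $d\ge\varepsilon N/2\ge\frac\varepsilon2K\log(1+N/K)$.
\end{proof}

For clipped functions in model (I), $\Phi=\phi N$. Theorem~\ref{thm:lower} therefore matches the better of Theorem~\ref{thm:smooth} and enumeration. Taking $\phi$ large also shows that an algorithm that succeeds on every instance needs $e^{\Omega(N)}$ calls on some of them, whatever $L$, $R$ or $\mu$ may be. This completes the table in the introduction.

\section{Conclusion}

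The degeneracy factor of \cite{VG}, taken at positive temperature, bounds the cost of global minimization of \eqref{smc}. Noise makes it small. A multi-start softmin method then finds an exact minimizer, and stops, after subexponentially many calls on a bounded domain and polynomially many under strong convexity. Both exponents are optimal up to constants for each fixed $\bar n$.

These results have limits. Our constants are large, we report no experiments, and we do not claim that Algorithm~\ref{alg:multi} is practical as stated. Its stopping criterion is probabilistic. The degree of the polynomial grows as the noise or the regularization shrinks, which Theorem~\ref{thm:lower} shows to be necessary in model (I). That theorem uses an oracle for the main function, so explicit classes such as truncated least squares may admit better bounds. Finally, piecewise-linear regression and facility location on bounded domains are covered by Theorem~\ref{thm:main}, and by Theorem~\ref{thm:smooth} once offsets are added. Noise in their data alone is not covered, because two identical pieces or facilities remain tied under any such noise.

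\begin{thebibliography}{99}\small
\bibitem{AKK} S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{BAB} S. Barratt, G. Angeris and S. Boyd. Minimizing a sum of clipped convex functions. \emph{Optim. Lett.} 14, 2020. arXiv:1910.12342.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{Ding} L. Ding, Z. Chen, X. Wang and W. Yin. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.
\bibitem{Eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{GMPS} A. Ghosh, A. Mazumdar, S. Pal and R. Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166, 2022.
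\bibitem{JKR} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}, 2019.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{LSB} S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{Lauer} F. Lauer. On the exact minimization of saturated loss functions for robust regression and subspace estimation. arXiv:1806.05833, 2018.
\bibitem{LJ} T.-Y. Liu and H. Jiang. Minimizing sum of truncated convex functions and its applications. \emph{J. Comput. Graph. Stat.} 28, 2019.
\bibitem{MGM} X. Meng, A. G\'omez and R. Mazumder. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.
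\bibitem{MVV} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.
\bibitem{NY} A. Nemirovsky and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PPZ} R. Paturi, P. Pudl\'ak and F. Zane. Satisfiability coding lemma. \emph{FOCS}, 1997.
\bibitem{RT} H. R\"oglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. \emph{FOCS}, 2009.
\bibitem{Rose} K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proc. IEEE} 86, 1998.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\bibitem{VG2} G. Van Dessel and F. Glineur. Global minimization of a minimum of a finite collection of functions. arXiv:2412.04625, 2024.
\bibitem{VG} G. Van Dessel and F. Glineur. Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372, 2025.
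\bibitem{XFGK} T. Xu, S. Fattahi, A. G\'omez and S. K\"u\c{c}\"ukyavuz. Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385, 2026.
\end{thebibliography}

\appendix
\section{Transversality of the two noise models}\label{app}

We prove Proposition~\ref{prop:models}. In both models the components are Lipschitz in $\xi$, uniformly in $x$.

\paragraph*{Noisy offsets}
For each offset, take one chart with $J=\R$, $c=1$ and $\varphi=\phi$. Of the two smallest components of a term, at least one carries an offset. Call its value $v$, and call the other value $v'$. After this offset is shifted by $\delta$, the term is at most
\[
\min\{v+\delta,v'\}\le\max\{v,v'\}+\min\{0,\delta\}.
\]
Since $\max\{v,v'\}=h^{(s)}+\gap^{(s)}$, this is \eqref{chart}. There are $\sum_s(n_s-1)$ charts.

\paragraph*{Noisy responses}
Cover $\R$ by consecutive closed intervals of length $r/2$, with a mode of $\xi_s$ as one of the endpoints. For each interval take two charts, with $c=\pm\lambda/r$ and with $\varphi$ equal to the supremum of the density on the interval.

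The two intervals next to the mode have $\varphi\le\phi$. For any other interval, unimodality bounds $\varphi$ by the mean density on its neighbour towards the mode. The suprema therefore sum to at most $2\phi+2/r$. Each term contributes at most
\[
\frac{2r}\lambda\Big(2\phi+\frac2r\Big)=\frac{4(1+\phi r)}\lambda
\]
to $\sum\varphi/|c|$.

To check \eqref{chart}, let $u=y_s+\xi_s-\langle a_s,x\rangle$, and choose an interval containing $\xi_s$. The shifts to be considered have $|\delta|\le r/2$. Suppose that $u\ge0$, and take $c=\lambda/r$. Put $\bar u=\max\{u,r\}$, so that
\[
h^{(s)}+\gap^{(s)}=\max\{\ell(u),\lambda\}=\ell(\bar u).
\]
For $\delta\ge0$, the shifted term is at most $\lambda\le\ell(\bar u)$, as required. For $-r/2\le\delta<0$, we have $|u+\delta|\le\bar u+\delta$. Convexity and $\ell(0)=0$ give $\ell(\bar u)/\bar u\ge\lambda/r$ and
\[
\ell(u+\delta)\le\ell(\bar u+\delta)\le\Big(1+\frac\delta{\bar u}\Big)\ell(\bar u)\le\ell(\bar u)+\frac\lambda r\,\delta.
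\]
This proves \eqref{chart}. The case $u<0$ is symmetric, with $c=-\lambda/r$. \qed

\end{document}
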